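# On the Critical Horizon of the SQH Method for Convex Differential Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-player open-loop differential Nash games with linear dynamics, strongly convex control costs and convex state costs with bounded Hessians are investigated. An explicit horizon $T_*\in(0,\infty]$, depending only on the bounds on the data, is shown to mark the limit of the sequential quadratic Hamiltonian (SQH) method. For $T<T_*$, every game has a unique equilibrium, and the SQH iteration with a sufficiently large constant weight converges to it at a linear rate independent of the dimension. For every $T>T_*$, there is an unconstrained linear-quadratic game whose unique equilibrium is not approached for any choice of weights, unless the initial guess lies in a proper closed subspace. Moreover, for every $T>T_*$, any randomised method based on state and adjoint solves needs, in the worst case, exponentially many solves in the state dimension to reach a fixed accuracy. This lower bound uses box constraints and one non-quadratic state cost.

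**Keywords** Sequential quadratic Hamiltonian method · Differential Nash games · Critical horizon · Oracle complexity

**Mathematics Subject Classification (2010)** 49N70 · 49M05 · 65K10 · 91A23 · 68Q17

## 1 Introduction

Successive approximations schemes alternate state and adjoint solves with a point-wise optimisation of the Hamiltonian [11]. A quadratic penalty on the update was added by Y. Sakawa and Y. Shindo [18], and this idea led to the sequential quadratic Hamiltonian (SQH) method [2]. In [3], F. Calà Campana and A. Borzì extended the method to open-loop Nash games. For convex quadratic data, they showed that a large enough penalty weight produces an update that passes a test based on the Nikaido-Isoda function. Convergence to an equilibrium was observed in experiments but not proved.

Some restriction on the horizon is to be expected. Linear-quadratic (LQ) games are uniquely solvable on short intervals, while existence and uniqueness can fail on long ones [8, 9, 13]. Recent results for nonlinear costs, obtained for stochastic games, assume either monotonicity [5] or a defect of monotonicity that is small in relation to the horizon [4]. On the algorithmic side, gradient methods can fail for feedback LQ games [14]. Furthermore, approximating a Brouwer fixed point takes exponentially many queries [10], also for randomised methods [1] and at constant accuracy in the Euclidean norm [17, Corollary 4.4]. These lower bounds do not tell at which horizon a class of differential games becomes intractable.

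The aim of this work is to determine exactly how far the well-posedness result of [3] can be strengthened to a convergence result that is uniform over a class of convex games. We find one explicit horizon $T_*$ at which uniqueness of the equilibrium, convergence of the SQH iteration, and dimension-free solvability by any method based on state and adjoint solves are all lost. To our knowledge, neither this value nor the coincidence of the three thresholds was known.

In Section 2, we define the class of games and the horizon $T_*$. In Section 3, we prove a sharp matrix inequality, related to one of G. Strang [19]. It yields linear convergence for $T<T_*$ and, for bounded controls, a dimension-free complexity bound at $T=T_*$. These results concern prescribed weights; we do not claim that the adaptive rule of [3] selects suitable ones. In Section 4, we construct LQ games with infinitely many equilibria for $T\ge T_*$, and LQ games that defeat all weights for $T>T_*$. Section 5 contains the main result, an exponential lower bound for all methods on every horizon $T>T_*$, proved with box constraints and a non-quadratic cost. Section 6 evaluates $T_*$ in examples, and Section 7 concludes.

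## 2 Convex Nash Games and the Critical Horizon

We fix constants $a\in\mathbb R$, $\gamma\ge0$ and $c_1,c_2>0$, and consider the dynamics
$$y'=A(t)y+B_1(t)u_1+B_2(t)u_2,\qquad y(0)=y_0, \tag{1}$$
with $y(t)\in\mathbb R^n$ and $u_i(t)\in\mathbb R^d$. Player $i$ minimises
$$J_i(u)=\int_0^T\Big(\ell_i(t,y)+\tfrac12|u_i|^2+h_i(u_i)\Big)dt+g_i(y(T)) \tag{2}$$
over the functions $u_i\in L^2(0,T;\mathbb R^d)$ with values in a nonempty closed convex set $K_i$. The set of admissible pairs $u=(u_1,u_2)$ is denoted by $U_{ad}$.

The functions $h_i$ are convex with at most quadratic growth, so that $L^1$ costs are included. The matrices $A,B_i$ are continuous, and so are $\ell_i,g_i$ and their first two derivatives in $y$. We assume
$$A(t)x\cdot x\le a|x|^2,\quad \|B_i(t)\|\le1,\quad 0\preceq\partial_{yy}^2\ell_i\preceq c_iI,\quad 0\preceq\partial_{yy}^2g_i\preceq\gamma c_iI. \tag{3}$$
The class of these games, with arbitrary $n$ and $d$, is denoted by $\mathcal G(T)$. We write $\mathcal G_R(T)$ if both $K_i$ lie in the Euclidean ball of radius $R$ about the origin.

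The unit constants are a normalisation. A game with $\|B_i\|\le b_i$, control costs $\frac{\nu_i}2|u_i|^2$ and Hessian bounds $L_i$ and $\gamma L_i$ takes this form, with $c_i=L_ib_i^2/\nu_i$, after multiplying $u_i$ by $b_i$ and $J_i$ by $b_i^2/\nu_i$.

**Definition 1** The Nikaido-Isoda gap of $u\in U_{ad}$ is
$$V(u)=\sup_{v\in U_{ad}}\big[J_1(u)-J_1(v_1,u_2)+J_2(u)-J_2(u_1,v_2)\big].$$
The pair $u$ is a Nash equilibrium (NE) if $V(u)=0$, and a $\delta$-NE if $V(u)\le\delta$.

The adjoint functions solve $-p_i'=A^\top p_i-\partial_y\ell_i$ with $p_i(T)=-\partial_yg_i(y(T))$. A *sweep* takes $u\in U_{ad}$ and returns the trajectories $y,p_1,p_2$ and the values $J_1,J_2$. The SQH update $u\mapsto\tilde u$ of [3], with weight $\epsilon>0$, reads
$$\tilde u_i(t)=\arg\max_{w\in K_i}\Big(p_i(t)\cdot B_i(t)w-\tfrac12|w|^2-h_i(w)-\epsilon|w-u_i(t)|^2\Big). \tag{4}$$
Let $F_i(u)=u_i-B_i^\top p_i$, which is the gradient of $J_i$ in $u_i$ without the term $h_i$. Completing the square in (4) gives
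$$\tilde u=\operatorname{prox}_\tau\big(u-\tau F(u)\big),\qquad \tau=\frac1{1+2\epsilon}. \tag{5}$$
Here $\operatorname{prox}_\tau$ acts on player $i$ as the proximal map of $\tau h_i$ on $K_i$.

Since $J_i$ is convex in $u_i$, the fixed points of (5) are exactly the NE points. For compact $K_i$, a NE exists on every horizon. This follows from Schauder's theorem, because the update with $\epsilon=0$ is continuous and compact.

**Definition 2** Let $m$ be the unique positive root of
$$256\,m^4+256\,(c_1+c_2)\,m^3+288\,c_1c_2\,m^2=27\,c_1^2c_2^2. \tag{6}$$
The critical horizon is
$$T_*=\int_\gamma^\infty\frac{dk}{1+2ak+mk^2} \tag{7}$$
if the denominator is positive on $[\gamma,\infty)$, and $T_*=\infty$ otherwise.

We need a spectral description of $T_*$. Let $\mu$ be the Lebesgue measure on $[0,T]$ plus an atom of mass $\gamma$ at $T$, and define
$$S:L^2(0,T)\to L^2(\mu),\qquad (Sv)(t)=\int_0^te^{a(t-s)}v(s)\,ds,\qquad \kappa=\kappa(T)=\|S\|^2.$$

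**Lemma 2.1** *The operator $S^*S$ is compact. Its largest eigenvalue $\kappa$ is simple, with a continuous normalised eigenfunction $\varphi$ that is positive on $[0,T)$. Moreover, $m\kappa(T)-1$ has the sign of $T-T_*$.*

*Proof* The kernel of $S^*S$ is $\int_{[\max(s,s'),T]}e^{a(2t-s-s')}d\mu(t)$. It is continuous, and positive on $[0,T)^2$. The first claims follow from Jentzsch's theorem, the Perron-Frobenius theorem for positive kernels.

Rescaling to $[0,1]$ shows that $\kappa(T)$ is continuous, with $\kappa(0+)=0$. It is also strictly increasing. Indeed, prefixing $\varphi$ by an interval of zeros preserves the Rayleigh quotient, but gives a function that is not a maximiser on the longer horizon.

The number $1/m$ is an eigenvalue of $S^*S$ if and only if the system
$$x'=ax+mp,\qquad -p'=ap+x,\qquad p(T)=\gamma x(T),\qquad x(T)=1$$
has $x(0)=0$. The quotient $k(s)=(p/x)(T-s)$ solves $k'=1+2ak+mk^2$ with $k(0)=\gamma$, and it blows up exactly when $x$ first vanishes. Hence $T_*$ is the first horizon at which $1/m$ is an eigenvalue, and there is no such horizon if $T_*=\infty$. This first horizon is the one where $\kappa(T)=1/m$. □

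## 3 The SQH Scheme up to the Critical Horizon

The role of (6) is explained by an algebraic identity. Put
$$s_i=\frac{4m}{c_i},\qquad \Delta=3+2(s_1+s_2)+s_1s_2,\qquad \rho_1=\frac{2(3+s_2)}\Delta,\qquad \rho_2=\frac{2(3+s_1)}\Delta.$$
For $\{i,j\}=\{1,2\}$, we have
$$s_i\rho_i=2-2\rho_i+\rho_j,\qquad \rho_1^2-\rho_1\rho_2+\rho_2^2=1. \tag{8}$$
The first relation follows by substitution. For the second, expand
$$\Delta^2(1-\rho_1^2+\rho_1\rho_2-\rho_2^2)=s_1^2s_2^2+4s_1s_2(s_1+s_2)+18s_1s_2-27,$$
and notice that the right-hand side vanishes by (6).

**Lemma 3.1** *Let $w_i=\rho_i(1+\rho_i)$. For all $x_1,x_2\in\mathbb R^n$ and all symmetric matrices $0\preceq Q_i\preceq I$,*
$$\sum_{i=1}^2w_i\,Q_i(x_1+x_2)\cdot x_i\ \ge\ -m\sum_{i=1}^2\frac{w_i}{c_i}|x_i|^2. \tag{9}$$

*Proof* Let $y=x_1+x_2$. Polarisation gives
$$4\rho_i\,Q_iy\cdot x_i=Q_i(\rho_iy+x_i)\cdot(\rho_iy+x_i)-Q_i(\rho_iy-x_i)\cdot(\rho_iy-x_i)\ge-|\rho_iy-x_i|^2.$$
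Therefore, it suffices to prove the identity
$$\sum_i(1+\rho_i)|\rho_iy-x_i|^2=\sum_iw_is_i|x_i|^2.$$
Multiplying the second relation in (8) by $\rho_1+\rho_2$ yields $\rho_1^3+\rho_2^3=\rho_1+\rho_2$. On the left-hand side, the coefficient of $x_1\cdot x_2$ is $2\sum_i(\rho_i^3-\rho_i)=0$. The coefficient of $|x_1|^2$ is
$$(1+\rho_1)(1-\rho_1)^2+(1+\rho_2)\rho_2^2=1-\rho_1^2+\rho_2^2+\rho_2=(1+\rho_1)(2-2\rho_1+\rho_2)=w_1s_1.$$
The coefficient of $|x_2|^2$ follows by symmetry. □

Following the idea of J. B. Rosen [16], we weight the players and set $\langle u,v\rangle_W=\sum_i(w_i/c_i)\langle u_i,v_i\rangle_{L^2}$.

**Proposition 3.2** *For every game in $\mathcal G(T)$,*
$$\langle F(u)-F(v),u-v\rangle_W\ge(1-m\kappa)\|u-v\|_W^2.$$
*Moreover, $F$ is Lipschitz in this norm, with a constant $L\geq1$ depending only on $c_1,c_2,\kappa$.*

*Proof* Let $\delta u=u-v$, and let $x_i'=Ax_i+B_i\delta u_i$ with $x_i(0)=0$. The two states differ by $x_1+x_2$. By (3), we have $|x_i|\le S|\delta u_i|$ point-wise, and hence $\int|x_i|^2d\mu\le\kappa\|\delta u_i\|^2$.

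Let $c_iQ_i(t)$ be the average of $\partial^2_{yy}\ell_i(t,\cdot)$ along the segment joining the two states. At $t=T$, if $\gamma>0$, use $g_i/\gamma$ instead of $\ell_i$. Then $0\preceq Q_i\preceq I$, and the adjoint equation gives
$$\langle F_i(u)-F_i(v),\delta u_i\rangle=\|\delta u_i\|^2+c_i\int Q_i(x_1+x_2)\cdot x_i\,d\mu.$$
Multiplying by $w_i/c_i$, summing and applying (9) proves the first claim.

Testing with an arbitrary direction in place of $\delta u_i$ gives
$$\|F_i(u)-F_i(v)-\delta u_i\|\le c_i\kappa\big(\|\delta u_1\|+\|\delta u_2\|\big), \tag{10}$$
which proves the second claim. □

The standard analysis of forward-backward splitting [12] now applies.

**Theorem 3.3** *(i) Let $T<T_*$ and $\alpha=1-m\kappa$. Every game in $\mathcal G(T)$ has a unique NE $u^*$. If $1+2\epsilon_k\ge L^2/\alpha$, then the SQH iterates satisfy*
$$\|u^{k+1}-u^*\|_W^2\le\Big(1-\frac{\alpha}{1+2\epsilon_k}\Big)\|u^k-u^*\|_W^2.$$

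*(ii) For games in $\mathcal G_R(T)$ and $0<\delta\le R^2/2$, a $\delta$-NE can be computed with $C\log(R^2/\delta)$ sweeps if $T<T_*$, and with $C(R^2/\delta)^2\log(R^2/\delta)$ sweeps if $T=T_*$. The constant $C$ depends only on $a,\gamma,c_1,c_2,T$.*

*Proof* The proximal map is nonexpansive for each player, and hence in $\|\cdot\|_W$. By Proposition 3.2, the squared Lipschitz constant of (5) is at most $1-2\tau\alpha+\tau^2L^2$. For $\tau\le\alpha/L^2$, this is at most $1-\tau\alpha$, and (i) follows from the contraction principle.

For (ii), let $z=(u-\tilde u)/\tau+F(\tilde u)-F(u)$. By (5), $z_i$ is a subgradient at $\tilde u_i$ of the constrained cost of player $i$, the other strategy being fixed at its new value. Strong convexity gives
$$V(\tilde u)\le\tfrac12\|z\|^2\le C\tau^{-2}\|\tilde u-u\|^2. \tag{11}$$
Together with (i) for a constant weight, this settles the case $T<T_*$.

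For $T=T_*$, add $\frac\alpha2|u_i|^2$ to both running costs, now with $\alpha=\delta/(2R^2T)$. This changes $V$ by at most $\delta/2$, and replaces $F$ by the $\alpha$-strongly monotone map $F+\alpha I$. The update (5) for this map, with $\tau=\alpha/(L+\alpha)^2$, contracts squared distances by the factor $1-\alpha^2/(L+\alpha)^2$. The bound follows from (11). □

## 4 Linear-Quadratic Games Beyond the Critical Horizon

In this section, we build games from the equality case of Lemma 3.1. Choose unit vectors $e_1,e_2\in\mathbb R^2$ with $e_1\cdot e_2=-1/2$. By (8), the vector $e=\rho_1e_1+\rho_2e_2$ has unit length, and $1-e\cdot e_i=s_i\rho_i/2$. Let $P_i$ be the orthogonal projection onto the line spanned by $e-e_i$. Then
$$P_ie\cdot e_i=-\tfrac12(1-e\cdot e_i)=-m\rho_i/c_i. \tag{12}$$
For $\lambda\in[0,1]$, define $Q_i=(1-\lambda)P_i+\frac\lambda2I$ and the $2\times2$ matrix
$$\Theta(\lambda)_{ij}=c_i\,e_i^\top Q_ie_j.$$

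Equation (12) says that $\Theta(0)\rho=-m\rho$. Since the diagonal of $\Theta(0)$ is nonnegative and $\rho_i>0$, its off-diagonal entries are negative. The same signs occur in $\Theta(1)$, and hence in every $\Theta(\lambda)$.

Consequently, $\Theta(\lambda)$ has two distinct real eigenvalues with nonnegative sum. The smaller one, $\sigma(\lambda)$, is continuous in $\lambda$ and has an eigenvector with positive entries. Moreover,
$$\sigma(0)=-m,\qquad\sigma(1)>0. \tag{13}$$

Our *basic game* has the state space $\mathbb R^2\otimes\mathbb R^d$ and the data
$$A=aI,\quad B_iw=e_i\otimes w,\quad y_0=0,\quad \ell_i=\tfrac{c_i}2(Q_i\otimes I)y\cdot y,\quad g_i=\gamma\ell_i,\quad h_i=0.$$
It belongs to $\mathcal G(T)$. Its state is $y=\sum_je_j\otimes Su_j$, and therefore $F=M$, where
$$(Mu)_i=u_i+\sum_j\Theta_{ij}\,S^*Su_j. \tag{14}$$

**Theorem 4.1** *(i) If $T\ge T_*$, then $\mathcal G(T)$ contains an LQ game with $n=2$ and $d=1$ that has infinitely many NE points.*

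*(ii) If $T>T_*$, then $\mathcal G(T)$ contains an LQ game with $n=4$, $d=2$, constant coefficients and positive definite running state costs that has the following properties. For $K_1=K_2$ equal to the disc of radius $R\in(0,\infty]$ about the origin, the only NE is $u^*=0$. Moreover, there are a nonzero bounded linear map $\Lambda$ into $\mathbb C$ and a constant $C$ such that the update (4) satisfies*
$$|\Lambda\tilde u|\ge|\Lambda u|\qquad\text{for all }\epsilon>0\text{ and all }u\in U_{ad}\text{ with }\|u\|\le R/C.$$

Thus, without constraints, the iterates stay away from the equilibrium for every initial guess outside $\ker\Lambda$ and every sequence of weights. With constraints, they can converge to it only if some iterate lies exactly in $\ker\Lambda$. Both statements cover Algorithm 1 of [3], whatever its parameters.

*Proof* (i) By (13) and Lemma 2.1, we can choose $\lambda$ with $\sigma(\lambda)=-1/\kappa$. If $\xi$ is the corresponding eigenvector, then $M(\xi\varphi)=0$. Every multiple of $\xi\varphi$ is a NE of the unconstrained basic game.

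(ii) Choose $\lambda>0$ with $\sigma(\lambda)<-1/\kappa$. Take $d=2$, and identify the control space with $\mathbb C$ and the state space with $\mathbb C^2$. Replace $Q_1$ by the Hermitian matrix $Q_1+\mathrm i\vartheta\mathsf J$, where $\mathsf J$ is the real rotation by $\pi/2$.

For small $\vartheta\ne0$, the eigenvalues of this matrix remain in $(0,1)$, so that (3) holds. Formula (14) remains valid. The only entry of $\Theta$ that changes is $\Theta_{12}$, which acquires a nonzero imaginary part. Hence $\Theta_{12}\Theta_{21}\notin\mathbb R$. For small $\vartheta$, the matrix $\Theta$ still has an eigenvalue $\sigma$ with $\operatorname{Re}(1+\kappa\sigma)<0$.

Put $G=M-I$. At a NE, $u_i(t)$ is the projection of $-G_i(u)(t)$ onto the disc. Thus $-G_i(u)(t)=\alpha_i(t)u_i(t)$ with real $\alpha_i(t)\ge1$. Multiply by $\overline{u_i}$, integrate, and set $b=\int Su_2\,\overline{Su_1}\,d\mu$. Since $\Theta_{ii}\ge0$, the numbers $-\Theta_{12}b$ and $-\Theta_{21}\bar b$ are real, and they are at least $\|u_1\|^2$ and $\|u_2\|^2$, respectively. If $u\ne0$, then $b\ne0$ and $\Theta_{12}\Theta_{21}|b|^2$ is real, which is a contradiction.

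Let $l$ be a left eigenvector of $\Theta$ for $\sigma$, and define $\Lambda u=\int_0^T\varphi\,(l_1u_1+l_2u_2)\,dt$. Then $\Lambda M=(1+\kappa\sigma)\Lambda$. The kernel of $S^*S$ is bounded, so $|G_i(u)(t)|\le C\|u\|$.

If $\|u\|\le R/C$, then $u_i-\tau(Mu)_i=(1-\tau)u_i-\tau G_i(u)$ takes values in the disc. In this case $\tilde u=u-\tau Mu$, and
$$\Lambda\tilde u=\big(1-\tau(1+\kappa\sigma)\big)\Lambda u.$$
The factor has real part greater than one. □

## 5 A Lower Bound for All Methods

Theorem 4.1 leaves open whether a different update could succeed beyond $T_*$. We now consider arbitrary randomised algorithms, with measurable decision rules and unlimited computing power. They know all data except $\ell_1$, about which they learn only through sweeps. A sweep may also reveal $\ell_1$ and all its $y$-derivatives at every point $(t,y(t))$ of the trajectory. One iteration of Algorithm 1 of [3] costs three sweeps.

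**Theorem 5.1** *Let $T>T_*$. There are $\delta_0,c,d_0>0$, depending only on $a,\gamma,c_1,c_2,T$, with the following property. For every $d\ge d_0$, every $R>0$ and every randomised algorithm using at most $e^{cd}$ sweeps, there is a game in $\mathcal G_R(T)$ on which the algorithm returns a $\delta_0R^2$-NE with probability at most $e^{-cd}$. This game has $n=2d$, constant matrices $A,B_i$, and the box constraints $K_i=[-R/\sqrt d,R/\sqrt d\,]^d$.*

The proof has two ingredients. The first is a map whose fixed points are hidden at the end of a long path. The idea of a layered tube around a path is due to Hirsch, Papadimitriou and Vavasis [10], and a Lipschitz version in the Euclidean norm is due to Rubinstein [17]. We give a new construction, because we need dimension-free bounds on second derivatives and because one sweep probes a whole curve.

Call vectors $v_j\in\{\pm d^{-1/2}\}^d$ *incoherent* if $|v_i\cdot v_j|\le1/100$ for $i\ne j$.

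**Lemma 5.2** *There are absolute constants $r,C_0>0$ and, for each $k\ge2$ and each incoherent family $v_0,\dots,v_{k+2}$, a smooth map $H_k:\mathbb R^d\to\mathbb R^d$ such that:*

*(a) $|H_k|$, $\sqrt d\,|H_k|_\infty$ and the operator norms of the first two derivatives of $H_k$ are at most $C_0$;*

*(b) if $\zeta\cdot v_j<1$ for $k-1\le j\le k+2$, then $|\zeta-H_k(\zeta)|\ge r$;*

*(c) if $k\le k'$, the family $v_0,\dots,v_{k'+2}$ is incoherent, and $\zeta\cdot v_j<1$ for $k-1\le j\le k'+2$, then $H_k=H_{k'}$ near $\zeta$.*

*Proof* Fix a smooth function $\beta:\mathbb R\to[0,4]$ that is supported in $[-2,2]$, nondecreasing on $(-\infty,1]$, and equal to $s+2$ on $[-1,1]$. Fix also a smooth nondecreasing function $\beta_0\le4$ that equals $s+2$ for $s\le1$ and is constant for $s\ge2$. Define the curve
$$\Gamma(s)=\beta_0(s)v_0+\sum_{j\ge1}\beta(s-j)v_j,\qquad s\in[-5,k+1].$$
At most five terms are nonzero at any $s$. Hence $|\Gamma|\le20$, and $\Gamma$ and each of its derivatives are bounded by absolute constants in the norm $\sqrt d\,|\cdot|_\infty\ge|\cdot|$.

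By incoherence, a combination of at most ten of the $v_j$ has norm at least half the modulus of any of its coefficients. For $s<s'$, consider the coefficient in $\Gamma(s')-\Gamma(s)$ of $v_0$ if $s'\le1$, and of $v_{\lfloor s'\rfloor}$ otherwise. It is at least $\min(s'-s,1)$. Therefore,
$$|\Gamma(s')-\Gamma(s)|\ge\tfrac12\min(|s'-s|,1),\qquad|\Gamma'|\ge\tfrac12. \tag{15}$$

Let $\Omega$ be the set of $\zeta$ with $|\zeta-\Gamma(s)|<5r$ for some $s\in[-4,k]$, where $r\le1/100$ is small. For such $\zeta$ and $s$, (15) shows that every parameter $s'$ with $|\zeta-\Gamma(s')|<5r$ lies within $20r$ of $s$. On this interval, the second derivative of $\frac12|\zeta-\Gamma|^2$ is
$$|\Gamma'|^2-(\zeta-\Gamma)\cdot\Gamma''\ge\tfrac18,$$
provided that $r$ is small enough.

Thus the nearest point on the curve has a unique parameter $\pi(\zeta)$, and $\zeta^\perp=\zeta-\Gamma(\pi)$ is orthogonal to $\Gamma'(\pi)$. By the implicit function theorem, $\pi$ is smooth, with $\nabla\pi=\Gamma'/(|\Gamma'|^2-\zeta^\perp\cdot\Gamma'')$. It follows that $\pi$ and $|\zeta^\perp|^2$ have first and second derivatives bounded by absolute constants. Put $D=|\zeta^\perp|$.

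We choose three smooth functions:

- $\chi_k$ takes values in $[0,1]$, equals $1$ on $[-3,k-1]$ and vanishes outside $(-4,k)$. The shape of its two transitions is independent of $k$.
- $b$ takes values in $[0,1]$, equals $1$ on $[0,2r]$ and vanishes on $[3r,\infty)$.
- $q$ equals $-1$ on $[0,r]$ and $42$ on $[2r,3r]$, is nonnegative on $[2r,\infty)$, and vanishes on $[4r,\infty)$.

Define
$$H_k(\zeta)=\chi_k(\pi)\big[b(D)\Gamma(\pi)-q(D)\Gamma'(\pi)\big]\quad\text{in }\Omega,$$
and $H_k=0$ elsewhere. This map is supported in a compact subset of $\Omega$, and $b(D),q(D)$ are smooth functions of $D^2$. This proves (a).

Next, if $s\ge1$ and $|\zeta-\Gamma(s)|\le5r$, then
$$\zeta\cdot v_{\lfloor s\rfloor}\ge2-\tfrac{16}{100}-5r>1.$$
Hence, under the hypothesis of (b) or (c), every parameter $s$ with $|\zeta-\Gamma(s)|\le5r$ satisfies $s<k-1$. The two constructions in (c) therefore agree at $\zeta$. Since the hypothesis is an open condition on $\zeta$, (c) follows.

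It remains to prove (b). Outside $\Omega$, we have $H_k=0$ and $|\zeta|\ge5r$, because $\Gamma(-2)=0$. For $\zeta\in\Omega$, let $s=\pi(\zeta)<k-1$.

Suppose first that $s\le-1$. Then $\Gamma(s)=(s+2)v_0$, and we have the orthogonal sum
$$\zeta-H_k(\zeta)=\zeta^\perp+\big[(s+2)(1-\chi_kb)+\chi_kq\big]v_0.$$
If $D\ge r$, we are done. If $D\le r$, the bracket equals $(s+2)(1-\chi_k)-\chi_k$. This is at most $-1$, since $\chi_k(s)<1$ only for $s<-3$.

Suppose now that $s>-1$. Then $\zeta-H_k(\zeta)=\zeta^\perp+(1-b)\Gamma+q\Gamma'$, and there are three cases.

- If $D\le2r$, this is the orthogonal sum $\zeta^\perp+q\Gamma'$. Either $D\ge r$, or $q=-1$ and the norm is at least $1/2$.
- If $2r\le D\le3r$, its component along $\Gamma'$ is at least $42|\Gamma'|-|\Gamma|\ge1$.
- If $D\ge3r$, then $b=0$, and the coefficient of $v_0$ in $\Gamma+q\Gamma'$ is $\beta_0+q\beta_0'\ge1$. The norm is at least $\frac12-5r\ge r$. □

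The second ingredient embeds a fixed-point problem into a game of our class, however close $T$ is to $T_*$. Multiplying a vector field by an auxiliary variable to obtain a gradient is a known device; see [6]. The difficulty here is that the costs must remain convex and within the bounds (3), so only small perturbations are allowed. We therefore perturb a basic game that is exactly singular, where a small term determines the equilibrium.

From now on, $C$ denotes constants that depend only on $a,\gamma,c_1,c_2,T$. Since $m\kappa>1$, we can fix $\lambda\in(0,1)$ with $\sigma(\lambda)=-1/\kappa$. Let $\xi$ be the positive eigenvector of $\Theta(\lambda)$ for which $f=\xi_1e_1+\xi_2e_2$ has unit length, and let $f^\perp$ be a unit vector orthogonal to $f$. Notice that $e_1\cdot f^\perp\ne0$.

Choose $\omega_i>0$ with $\omega_1\Theta_{12}=\omega_2\Theta_{21}$ and $\sum_i\omega_i\xi_i^2=1$, and put $\langle u,v\rangle_\omega=\sum_i\omega_i\langle u_i,v_i\rangle$. In this inner product, $M$ is self-adjoint, and
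$$E\zeta=(\xi_1\varphi\,\zeta,\ \xi_2\varphi\,\zeta),\qquad\zeta\in\mathbb R^d,$$
is an isometry. The eigenvalues of $\Theta$ are $-1/\kappa$ and a positive number. Hence (14) and Lemma 2.1 give
$$ME=0,\qquad\langle Mu,u\rangle_\omega\ge(1-\kappa_2/\kappa)\,\|u-EE^*u\|_\omega^2, \tag{16}$$
where $\kappa_2<\kappa$ is the second eigenvalue of the scalar operator $S^*S$.

The function $\bar x=S\varphi$ is $C^1$, and positive on $(0,T]$. Choose $\theta\in C_c^\infty(0,T)$ with
$$\omega_1\xi_1(e_1\cdot f^\perp)\int_0^T\theta\,\bar x\,dt=-1. \tag{17}$$
Write the state as $y=f\otimes z+f^\perp\otimes z'$. Given a smooth map $H$ that satisfies (a), define
$$\Phi(t,y)=\theta(t)\,\frac{z'\cdot H\big(z/\bar x(t)\big)}{\sqrt{1+|z'|^2}}.$$
The game $\mathsf G_H$ is the basic game with $\ell_1$ replaced by $\ell_1+\eta\Phi$, with unchanged terminal costs, with $h_i(w)=\frac\eta2|w|^2$, and with
$$K_i=[-R_0/\sqrt d,R_0/\sqrt d\,]^d,\qquad R_0=C_0\max(\xi_1,\xi_2)\,\|\varphi\|_\infty.$$

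**Proposition 5.3** *There is $\eta\in(0,1)$, independent of $d$ and $H$, such that $\mathsf G_H\in\mathcal G_{R_0}(T)$ and, for every $\eta^4$-NE $u$ of $\mathsf G_H$, the vector $\zeta=E^*u$ satisfies $|\zeta-H(\zeta)|<r$.*

*Proof* By (a), the gradient and the Hessian of $\Phi$ in $y$ are bounded by $C$. Since $\frac\lambda2I\preceq Q_1\preceq(1-\frac\lambda2)I$, condition (3) holds for small $\eta$.

The players' own gradients, now including the terms $h_i$, form the map $Mu+\eta(u+\mathcal N(u))$. Here $\mathcal N_2=0$ and
$$\langle\mathcal N_1(u),v_1\rangle=\int_0^T\partial_y\Phi(t,y)\cdot(e_1\otimes Sv_1)\,dt.$$
The map $\mathcal N$ is bounded and Lipschitz, with constants $C$.

For $u=E\zeta$, the state is $y=\bar x\,f\otimes\zeta$. Thus $z'=0$ and $\partial_y\Phi=\theta\,f^\perp\otimes H(\zeta)$. By (17),
$$E^*\big(E\zeta+\mathcal N(E\zeta)\big)=\zeta-H(\zeta). \tag{18}$$

Now let $V(u)\le\eta^4$, and put $\zeta=E^*u$ and $v=EH(\zeta)$. The choice of $R_0$ ensures that $v\in U_{ad}$. Neither player gains more than $\eta^4$ by deviating to $u_i+\eta^2(v_i-u_i)$. The second derivatives of the costs and the diameter of $U_{ad}$ are bounded by $C$, so Taylor's formula gives
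$$\big\langle Mu+\eta(u+\mathcal N(u)),\,u-v\big\rangle_\omega\le C\eta^2.$$
Since $M$ is self-adjoint and $Mv=0$, this reads
$$\langle Mu,u\rangle_\omega+\eta\,\langle u+\mathcal N(u),u-v\rangle_\omega\le C\eta^2. \tag{19}$$
The second term is at most $C\eta$ in modulus. Therefore, (16) yields $\|u-E\zeta\|_\omega\le C\sqrt\eta$.

The first term in (19) is nonnegative, so we also have $\langle u+\mathcal N(u),u-v\rangle_\omega\le C\eta$. Replacing $u$ by $E\zeta$ in this expression causes an error of at most $C\sqrt\eta$. By (18), we obtain
$$|\zeta-H(\zeta)|^2\le C\sqrt\eta,$$
which is less than $r^2$ for small $\eta$. □

We complete the argument with the method of random hidden directions, which is familiar from lower bounds in parallel convex optimisation [7, 15].

*Proof of Theorem 5.1* Scaling the constraint sets by $\varrho$ and replacing $\ell_1(t,y)$ by $\varrho^2\ell_1(t,y/\varrho)$ preserves (3) and multiplies the gap by $\varrho^2$. Hence we may take $R=R_0$ and $\delta_0=\eta^4/R_0^2$.

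Let $N=\lfloor e^{cd}\rfloor$ and $\bar k=4N+4$. Draw $v_0,\dots,v_{\bar k+2}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Set $H_k=0$ whenever $v_0,\dots,v_{k+2}$ are not incoherent, so that $H_k$ always depends on these vectors only. The hard game is $\mathsf G_{H_{\bar k}}$.

Fix the random seed of the algorithm. We may assume that it makes exactly $N$ sweeps, and that it submits zero after any history on which it is undefined. Consider an auxiliary run in which sweep $i$ is answered according to $\mathsf G_{H_{4i}}$. Let $u^1,\dots,u^N$ be the submitted strategies, and let $u^{N+1}$ be the output. Then $u^i$ depends only on $v_0,\dots,v_{4i-2}$, and so does its state $y^i$, because the dynamics do not involve $H$.

Let $I_\theta\subset(0,T)$ be a compact interval containing the support of $\theta$. Sweep $i$ depends on $H$ only through its behaviour near the curve
$$\zeta^i(t)=z^i(t)/\bar x(t),\qquad t\in I_\theta.$$
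The controls are bounded by $R_0$, so this curve is bounded and Lipschitz, with constants $C$. An equidistant grid in $I_\theta$ with at most $C$ nodes therefore gives points $\zeta^i(t_l)$ such that every point of the curve is within $1/2$ of one of them. We also have $|E^*u^{N+1}|\le C$.

Hoeffding's inequality states that $\mathbb P(\zeta\cdot v_j\ge s)\le\exp(-ds^2/(2|\zeta|^2))$ for fixed $\zeta$ and $s>0$. We apply it to the grid points of sweep $i$ and all $j\ge4i-1$, to the point $E^*u^{N+1}$ and all $j\ge\bar k-1$, and to all pairs $\pm v_i,v_j$ with $i\ne j$. In each case, the point is independent of $v_j$.

A union bound shows that, for some $c'>0$ independent of $d$, the following hold except with probability $CN^2e^{-c'd}$:

1. the whole family is incoherent;
2. $\zeta^i(t)\cdot v_j<1$ for all $i\le N$, $t\in I_\theta$ and $j\ge4i-1$;
3. $E^*u^{N+1}\cdot v_j<1$ for all $j\ge\bar k-1$.

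On this event, Lemma 5.2(c) shows that every answer in the auxiliary run is also the answer of $\mathsf G_{H_{\bar k}}$. By induction, the auxiliary run is the true run on this game. By Lemma 5.2(b) and Proposition 5.3, its output is not an $\eta^4$-NE.

With $c=c'/4$ and $d$ large, the exceptional probability is at most $e^{-cd}$. Averaging over the seed and then fixing a suitable family $(v_j)$ proves the theorem. □

## 6 Examples

In the first example, let $a=\gamma=0$ and $c_1=c_2$. Then $m=c_1/4$ and
$$T_*=\pi/\sqrt{c_1}.$$
For $c_1=1$, the extremal game is
$$y'=e_1u_1+e_2u_2,\qquad \ell_1=\tfrac12(e_2\cdot y)^2,\qquad \ell_2=\tfrac12(e_1\cdot y)^2,$$
with $y_0=0$. At $T=\pi$, the pair $u_1=u_2=s\cos(t/2)$ is a NE for every $s\in\mathbb R$. For comparison, the contraction argument based on (10) requires $(c_1+c_2)\kappa<1$, that is, $T<\pi/\sqrt{8c_1}$.

In the second example, the players are very unequal. For fixed $c_1$ and $c_2\to\infty$, equation (6) gives
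$$m\sim\big(27c_1^2c_2/256\big)^{1/3}.$$
For $a=\gamma=0$, the critical horizon $T_*=\pi/(2\sqrt m)$ then decays like $c_2^{-1/6}$, whereas the contraction argument gives a horizon of order $c_2^{-1/2}$.

Finally, consider the first two experiments of [3]. They have $a=2$, $\gamma=0$, $c_1=10$ and $c_2=50(9+\sqrt{17})$. Since $\nu_1=\nu_2$, our normalisation only rescales the weight $\epsilon$. We obtain $m\approx15.8$ and $T_*\approx0.30$, while the contraction argument reaches only $T\approx0.058$. The horizon $T=0.2$ used there is thus subcritical, and Theorem 3.3 applies to all convex state costs with the same Hessian bounds.

## 7 Conclusion

For two-player games with linear dynamics and convex costs subject to (3), the horizon (7) was shown to be the exact limit of uniqueness and of SQH convergence over the class. With bounded controls, a number of sweeps independent of the dimension suffices for every fixed accuracy if and only if $T\le T_*$. Beyond $T_*$, the worst-case number is exponential in the dimension for every method, already at a fixed accuracy.

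The exponential bound relies on a non-quadratic state cost, and it does not concern individual games with additional structure, such as potential games. Any general convergence theory for the SQH method on longer horizons must therefore use assumptions beyond (3).
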